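# Transfinite successors of syntactic objects in thermodynamic semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcolli and Berwick represent syntactic Merge by the addition of a thermodynamic semiring. At a fixed point of observation, this assigns a real value to every syntactic object over a finite lexicon. We determine how these values are ordered, reading from the largest downwards. If the entropy $S$ has infinite slope $\sup S(p)/p$, the order type is $\omega$. If the slope is finite, as for the second Rényi entropy, the order type is $\varepsilon_0$. In that case, in a natural unit, the values at distance less than $n$ from the largest have order type exactly a tower of $n$ omegas, for every such entropy, lexicon and temperature. Moreover, the gaps beyond distance $n+200$ are at most $2^{-H(n)}$, where $H$ is the Hardy function of index $\varepsilon_0$. For the second Rényi entropy and one lexical item, the statement that every value has a successor is true but unprovable in Peano arithmetic.

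## 1. Introduction

In the mathematical formulation of Minimalism [MCB], syntactic objects form the free commutative nonassociative magma on a finite lexicon. Marcolli and Berwick [MB] map this magma to a space of functions. They send Merge to the addition of a thermodynamic semiring [MT], built from the second Rényi entropy. This addition is determined by the successor function of the semiring, which gives them a precise form of the analogy between Merge and the successor function of arithmetic.

The arithmetic successor has a second role: $n+1$ is the *next* number after $n$. The encoding of [MB] lets us ask about this role too. At each point of observation it assigns a real number to every syntactic object. Is there always a next value, and what ordered set is being counted?

For the Shannon entropy and one lexical item, the values are the logarithms of the positive integers, up to sign and normalization. We show that the order type is $\omega$ for every entropy of infinite slope. For every entropy of finite slope it is instead $\varepsilon_0$, and each further unit of value adds exactly one storey to a tower of omegas (Theorem 3.4). The Rényi family changes from one behavior to the other as its order passes $1$. In the finite slope case, the reciprocals of the gaps outgrow every function that Peano arithmetic (PA) proves total (Theorem 4.7). For the entropy chosen in [MB] and one lexical item, PA cannot prove that next values exist (Theorem 5.1).

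The closest earlier work concerns Erickson's *fusible numbers*, generated from $0$ by $(x+y+1)/2$ under the restriction $|x-y|<1$. We observe that they are the min-entropy case of our construction. Xu [X] and Erickson, Nivasch and Xu [ENX] proved that they have order type $\varepsilon_0$. The gap estimate and the unprovability theorem for that case are in [ENX], with a better constant than ours, and they are the models for our statements. Xu also suggested studying other operations. His structure conjecture predicts the towers of omegas for fusible numbers; we neither use nor prove that conjecture.

For general monotone operations, well-ordering was observed by Friedman. Bufetov, Nivasch and Pakhomov [BNP] determined the order types for certain linear operations of higher arity, and constructed continuous operations with much larger order types. For one lexical item, the global upper bound $\varepsilon_0$ in our setting follows from their Theorem 5.1. Upper bounds for related recursions appear in [NS].

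Our contribution is the exact order type at every integer distance, together with the gap estimate, for all entropies of finite slope. The analysis of fusible numbers uses dyadic denominators and exact affine copies of intervals, and neither is available for a nonlinear entropy. We use Cantor–Bendixson ranks, convexity, and the multiplication of the semiring instead. The results concern the mathematical model and make no claim about neural implementation.

## 2. Syntactic Objects and Their Levels

### 2.1. Summary of the encoding

Let $\mathcal{SO}_0$ be a finite nonempty lexicon. Let $\mathcal{SO}$ be the set of nonplanar full binary rooted trees with leaves labelled in $\mathcal{SO}_0$, repetitions being allowed. Merge $\mathfrak M$ joins two trees at a new root.

**Definition 2.1.** An *entropy* is a continuous function $S:[0,1]\to\mathbb R_{\ge0}$, not identically zero, with $S(0)=0$ and $S(p)=S(1-p)$. Its *slope* is
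$$c_S=\sup_{0<p\le1}S(p)/p\in(0,\infty].$$

For concave $S$ this is $S'(0^+)$, but we do not assume concavity. The Rényi entropy
$$\mathrm{Ry}_\alpha(p)=\frac{\log(p^\alpha+(1-p)^\alpha)}{1-\alpha}$$
has infinite slope for $0<\alpha\le1$, where $\alpha=1$ means the Shannon entropy. For $\alpha>1$ the slope is finite, because $\mathrm{Ry}_\alpha(p)/p\to\alpha/(\alpha-1)$ as $p\to0$.

For $\beta>0$, the thermodynamic addition is
$$x\oplus_{S,\beta}y=\min_{0\le p\le1}\{px+(1-p)y-\beta^{-1}S(p)\}.$$
Following [MB], a map $\varphi:\mathcal{SO}_0\to\mathcal C(X,\mathbb R)$ extends to $\mathcal{SO}$ by the pointwise rule $\varphi(\mathfrak M(T,T'))=\varphi(T)\oplus_{S,\beta}\varphi(T')$.

Merge never raises values, so it is convenient to change sign.

**Definition 2.2.** Put $\theta=c_S/\beta$ if $c_S<\infty$, and $\theta=1$ otherwise. Fix $t\in X$. The *level* of $T$ is $\operatorname{lev}(T)=-\varphi(T)(t)/\theta$. We write $\mathcal L$ for the set of all levels, $A$ for the finite set of levels of lexical items, and $a=\min A$.

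Thus $\mathcal L$ is generated from $A$ by the operation
$$x\boxplus y=\max_{0\le q\le1}\Big\{(1-q)x+qy+\frac{S(q)}{\beta\theta}\Big\}.$$
This operation is continuous, commutative and nondecreasing in each argument. It satisfies
$$x\boxplus y\ge\max(x,y),\qquad (x+z)\boxplus(y+z)=(x\boxplus y)+z .$$
Distinct objects may have the same level, and we assume no faithfulness of the encoding.

**Question 2.3.**

1. What is the order type of $\mathcal L$, and of its part below $a+n$?
2. How large can the gaps between consecutive levels be?
3. Can arithmetic prove that every level has a successor?

We settle the infinite slope case of the first question in §2.2. For finite slope, the first two questions are treated in §3 and §4. The third is treated in §5 for the second Rényi entropy.

### 2.2. Entropies of infinite slope

**Proposition 2.4.** *If $c_S=\infty$, only finitely many syntactic objects have level below any given bound, and $\mathcal L$ has order type $\omega$.*

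*Proof.* We have $x\boxplus y=\max(x,y)+\kappa(|x-y|)$, where $\kappa(d)=\max_q\{S(q)/\beta-qd\}$. The function $\kappa$ is nonincreasing, and it is positive because $c_S=\infty$.

If $\operatorname{lev}(T)\le b$, all subtrees of $T$ have levels in $[a,b]$. Each step towards the root then raises the level by at least $\kappa(b-a)$. This bounds the height of $T$ and leaves finitely many possibilities. Finally, $\mathcal L$ is unbounded, since $x\boxplus x=x+\kappa(0)$. ∎

### 2.3. The successor function at finite slope

From now on we assume $c_S<\infty$. Then
$$x\boxplus y=x+\eta(y+1-x),\qquad \eta(d)=\max_{0\le q\le1}\{qd-q+S(q)/c_S\}.$$
Up to normalization, $\eta$ is the successor function of the semiring. Put
$$\sigma=\eta(1),\qquad h(w)=w-\eta(w),\qquad g_y(x)=x\boxplus y .$$
Powers of $h$ and $g_y$ denote iterates.

**Lemma 2.5.**

1. *The function $\eta$ is convex, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. In particular, $x\boxplus y=x$ if and only if $y\le x-1$.*
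2. *On $[0,1]$ the function $h$ is concave, with difference quotients in $[1/2,1]$. For $0<w\le1$ we have $w/2\le h(w)<w$. Also $x\boxplus x=x+\sigma$, with $0<\sigma\le1/2$.*
3. *We have $g_y(y+1-w)=y+1-h(w)$. The $g_y$-orbit of every point of $[y,y+1)$ increases strictly to $y+1$.*

*Proof.* The function $\eta$ is a maximum of nondecreasing affine functions. By the definition of $c_S$, it vanishes for $d\le0$ and is positive for $d>0$. This gives (1).

Commutativity gives $\eta(1+s)-\eta(1-s)=s$. By convexity, the difference quotients of $\eta$ on $[0,1]$ are therefore at most $1/2$. This gives (2).

The formula in (3) is immediate. Convergence holds because each application of $h$ subtracts at least $\eta(\delta)$ while the argument is at least $\delta$. ∎

So $\theta$ is the difference at which one input of a gate stops affecting the output. For the second Rényi entropy this threshold is identified in [MB, §3.2].

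**Example 2.6.** For $S=\mathrm{Ry}_2$ we have $c_S=2$. The formula for the successor function in [MB, §7.3] becomes
$$\eta(d)=\tfrac12\Big(d-\sqrt{d(2-d)}+\log\big(1+\sqrt{d(2-d)}\big)\Big),\qquad 0\le d\le2 .$$

The min-entropy $S(p)=-\log\max(p,1-p)$ is convex on each half of $[0,1]$, and $c_S=2\log2$. Hence $x\boxplus y=\max\{x,y,(x+y+1)/2\}$. For $A=\{0\}$, its levels are exactly the fusible numbers.

## 3. The order type

### 3.1. Limit points and ranks

We use the following case of Friedman's observation [BNP, Proposition 2.1]. Let $g:\mathbb R^2\to\mathbb R$ be nondecreasing in each argument. Start from a finite set, and repeatedly adjoin $g(x,y)$ whenever it exceeds $\max(x,y)$. The resulting set is well-ordered.

Thus $\mathcal L$ is well-ordered. So is its closure $K$, since a decreasing sequence in $K$ could be approximated by one in $\mathcal L$. The set $K$ is closed under $\boxplus$ by continuity, and under $y\mapsto y+1$ by Lemma 2.5(3).

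Enumerate $K$ increasingly as $e(\xi)$, for $1\le\xi<\Theta$, so that $e(1)=a$. Since $K$ is closed, $e$ is a homeomorphism. The Cantor–Bendixson rank $\operatorname{rk}(e(\xi))$ is therefore the last exponent in the Cantor normal form of $\xi$. We use the following standard properties.

- **(R1)** If $z_k\to z$ in $K$ and $z_k\ne z$, then $\operatorname{rk}(z_k)<\operatorname{rk}(z)$ for large $k$.
- **(R2)** Every ordinal below $\operatorname{rk}(z)$ occurs as a rank in every left neighborhood of $z$.
- **(R3)** The first point of rank at least $\rho$, if there is one, is $e(\omega^\rho)$.

We write $\#$ for the natural sum of ordinals. It merges Cantor normal forms and is strictly increasing in each argument. We put $\omega_0=1$ and $\omega_{n+1}=\omega^{\omega_n}$, so that $\varepsilon_0=\sup_n\omega_n$.

### 3.2. Iterating a single gate

The lower bound adapts the argument of [X, §1].

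**Lemma 3.1.** *For $1\le\xi<\Theta$, we have $\operatorname{rk}(e(\xi)+1)\ge\xi$.*

*Proof.* We use induction on $\xi$. The point $a+1$ is a limit point by Lemma 2.5(3). Limit stages follow from (R1) and the continuity of $e$.

For the successor stage, let $y=e(\xi+1)$. Then $e(\xi)<y\le e(\xi)+\sigma$, so $w=e(\xi)+1$ lies in $(y,y+1)$. On this interval $g_y$ is a homeomorphism onto its image and carries $K$ into $K$. It therefore does not lower ranks. The points $g_y^k(w)$ have rank at least $\xi$ and increase strictly to $y+1$. Now apply (R1). ∎

### 3.3. Composite points

For the upper bound, we must control points that acquire their rank from two smaller points.

**Definition 3.2.** A point $z\in K$ is *composite* if $z=u\boxplus v$ for some $u,v\in K$ with
$$u,v<z,\qquad \operatorname{rk}(u)\mathbin{\#}\operatorname{rk}(v)\ge\operatorname{rk}(z).$$

Every isolated point outside $A$ is composite. Indeed, it belongs to $\mathcal L$, and both branches of a smallest tree of that level have smaller levels.

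**Lemma 3.3.** *Let $z\in K$ have rank $\lambda$, with $0<\lambda<\varepsilon_0$. Let $\omega^\tau$ be the last term of the Cantor normal form of $\lambda$. If $z$ is not composite, then $z-1\in K$ and $\operatorname{rk}(z-1)\ge\tau$.*

*Proof.* We use induction on $z$, and begin with an observation.

Suppose that composite points $w_k$ increase strictly to $z$. Suppose also that their ranks $\lambda_k$ are nondecreasing, with $\sup_k(\lambda_k+1)=\lambda$. Write $w_k=u_k\boxplus v_k$ as in Definition 3.2, with $v_k\le u_k$. Since $u_k<w_k$, we have $v_k>u_k-1$.

Pass to a subsequence on which each of $u_k,v_k$ is constant or strictly increasing. They are not both constant. Their limits $u,v$ satisfy $u\boxplus v=z$. By (R1),
$$\operatorname{rk}(u)\mathbin{\#}\operatorname{rk}(v)>\operatorname{rk}(u_k)\mathbin{\#}\operatorname{rk}(v_k)\ge\lambda_k$$
for large $k$, so the left side is at least $\lambda$. As $z$ is not composite, we must have $u=z$. Lemma 2.5(1) then gives $v\le z-1$, while passage to the limit gives $v\ge z-1$. Hence, along the subsequence,
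$$u_k\to z,\qquad v_k\to z-1. \tag{3.1}$$

*The case $\tau=0$.* Write $\lambda=\lambda'+1$. Choose points $w_k\notin A$ of rank $\lambda'$ increasing strictly to $z$. If infinitely many are composite, (3.1) gives $z-1\in K$. Otherwise $\lambda'>0$, and the induction hypothesis gives $w_k-1\in K$ for large $k$. Again $z-1\in K$.

*The case $\tau>0$.* Fix $\tau'<\tau$. We show that $z-1$ belongs to $K$ and has rank greater than $\tau'$.

Choose $b<z$ such that all points of $K\cap(b,z)$ have rank below $\lambda$. Choose nonzero ordinals $\lambda_k$ increasing strictly to $\lambda$, all of whose Cantor exponents are at least $\tau'$. Let $w_k$ be the first point of $K\cap(b,z)$ of rank at least $\lambda_k$. By (R2), it exists and has rank exactly $\lambda_k$. These points increase strictly. Their limit has rank at least $\lambda$, so it is $z$.

Suppose infinitely many $w_k$ are not composite. For these, the induction hypothesis gives $w_k-1\in K$ and $\operatorname{rk}(w_k-1)\ge\tau'$. Then (R1) gives the claim.

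Otherwise (3.1) applies. For large $k$ in the subsequence we have $b<u_k<w_k$, so $\operatorname{rk}(u_k)<\lambda_k$ by the choice of $w_k$. Taking the natural sum of $\operatorname{rk}(u_k)$ with an ordinal below $\omega^{\tau'}$ changes only terms of exponent below $\tau'$. Such a sum is still below $\lambda_k$. Therefore
$$\operatorname{rk}(v_k)\ge\omega^{\tau'}>\tau',$$
where the last inequality uses $\tau'<\varepsilon_0$. Since $v_k\to z-1$, the claim follows. ∎

**Theorem 3.4.** *Let $S$ be any entropy of finite slope. For every $\beta>0$ and every assignment of values to a finite lexicon, $\mathcal L$ has order type $\varepsilon_0$, and*
$$e\big(\omega^{\omega^\rho}\big)=e(\omega^\rho)+1\qquad\text{for all }\rho<\varepsilon_0. \tag{3.2}$$
*For every $n\ge1$, the set $\mathcal L\cap[a,a+n)$ has order type exactly $\omega_n$.*

*Proof.* By Lemma 3.1 and (R3), $1\le\xi<\Theta$ implies $\omega^\xi<\Theta$ and $e(\omega^\xi)\le e(\xi)+1$. This gives $\Theta\ge\varepsilon_0$ and one inequality in (3.2).

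Let $z=e(\omega^{\omega^\rho})$. Its rank is $\omega^\rho$, and all earlier points have smaller rank. The ordinals below $\omega^\rho$ are closed under natural sum, so $z$ is not composite. Lemma 3.3 gives $\operatorname{rk}(z-1)\ge\rho$. By (R3), $z-1\ge e(\omega^\rho)$. This proves (3.2).

Starting from $e(1)=a$, we obtain $e(\omega_n)=a+n$. These points are unbounded, so $\Theta=\varepsilon_0$. Finally, $\mathcal L$ lies between $K$ and its set of isolated points. Below $a+n$, both of those sets have order type $\omega_n$. ∎

## 4. Gaps between levels

Order type alone says nothing about the size of gaps, so this section needs a separate argument. In §§4.1–4.3 we avoid well-ordering and transfinite induction, which will matter in §5.

Let $\mathcal L_0$ be the set of levels for $A=\{0\}$, and let $K_0$ be its closure. For any lexicon, $\mathcal L$ contains $a+\mathcal L_0$, so it suffices to study $\mathcal L_0$. Put
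$$m(x)=\inf\{y-x:\ y\in\mathcal L_0,\ y>x\}.$$
Replacing $\mathcal L_0$ by $K_0$ does not change this infimum.

### 4.1. Small gaps and their propagation

Grafting a copy of one tree onto every leaf of another adds their levels. This is the multiplication of the semiring. Hence $K_0$ is closed under ordinary addition. It contains $\sigma$ and $1$. Consequently
$$m(x+z)\le m(x)\quad(z\in K_0),\qquad m(x)\le\sigma\quad(x\ge0). \tag{4.1}$$

For $y\in K_0$ and $0<w\le1$, we also have
$$m(y+1-h(w))\le\frac{h(w)}{w}\,m(y+1-w). \tag{4.2}$$
Indeed, since $y+1\in K_0$, the infimum on the right may be taken over points $y+1-w'$ of $K_0$ with $0\le w'<w$. Their images $y+1-h(w')$ under $g_y$ lie in $K_0$. Concavity gives $0<h(w)-h(w')\le(w-w')h(w)/w$, which proves (4.2).

We measure gaps on a scale adapted to the entropy:
$$\delta_0=\sigma,\qquad \delta_{j+1}=\eta(\delta_j)^2 .$$
Then $\delta_{j+1}\le\delta_j^2$ and $\delta_j<2^{-j}$.

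**Lemma 4.1.** *If $m(x)\le\delta_j$, then $m(x+6)<\delta_{j+1}$. In particular, $m\le\delta_j$ on $[6j,\infty)$.*

*Proof.* We first record a transfer principle. Suppose $m(b-d)\le f(d)$ for $0<d\le1$, where $f$ is continuous and nondecreasing. Then, for $0<d<1$,
$$m(x)\le d\ \Longrightarrow\ m(x+b)\le f(d). \tag{4.3}$$
To see this, take $x+d'\in\mathcal L_0$ with $0<d'\le1$. By (4.1), $m(x+b)\le m(b-d')\le f(d')$. Now let $d'$ approach $m(x)$.

The $g_0$-orbit of $0$ increases to $1$. Its first point beyond $1-d$ is at most $g_0(1-d)$. Thus
$$m(1-d)\le\eta(d)\le d/2\qquad(0<d\le1). \tag{4.4}$$
Three applications of (4.3) give $m(4-d)\le d/16$.

Next we prove
$$m(5-d)\le d^2/2\qquad(0<d\le1). \tag{4.5}$$
Choose $y\in\mathcal L_0$ with $5-d=y+1-w_0$ and $0<w_0\le d/8$. Take successive preimages of $w_0$ under $h$. Each step adds at least $\eta(w_0)$ and at most doubles the argument. So some $w\in[d/2,d]$ satisfies $h^k(w)=w_0$.

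Put $d'=d+w-w_0$, which lies in $[11d/8,\,2d]$. Iterating (4.2) gives
$$m(5-d)\le\frac{w_0}{w}\,m(5-d')\le\frac14\,m(5-d').$$
Hence $m(5-d)/d^2\le m(5-d')/d'^2$. After finitely many repetitions we reach $d'\in(1,2]$, where this ratio is at most $1/2$ by (4.1). This proves (4.5).

Applying (4.3) to (4.4) and then to (4.5) gives $m(x+6)\le\eta(\delta_j)^2/2$. ∎

**Lemma 4.2.** *Let $\epsilon>0$, $0<\delta\le1/2$ and $b<b'\le\infty$. Suppose that $m\le\epsilon$ on $[b-\delta,b)$, and that $m(x-1)<\delta$ for all $x\in[b,b')$. Then $m\le\epsilon$ on $[b,b')$.*

*Proof.* Given $x\in[b,b')$, choose $y\in\mathcal L_0$ with $d=y+1-x\in(0,\delta)$. If $d\le\epsilon$, we are done, because $y+1\in K_0$.

Otherwise write $d=h(w)$ with $d<w\le2d$, and put $x'=y+1-w$. By (4.2), $m(x)\le m(x')$. Also
$$\eta(\epsilon)\le\eta(w)=x-x'\le d<\delta .$$
Repeat the argument at $x'$. Within $1+(x-b)/\eta(\epsilon)$ steps, we either meet the first case or enter $[b-\delta,b)$. ∎

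### 4.2. Descending sequences

We now show that a long descending sequence with controlled spacing forces all later gaps to be small. We need contractions whose distortion is bounded on the same scale.

**Lemma 4.3.** *For $y\in K_0$ and $0<\delta\le1/2$, some iterate $Z_{y,\delta}=g_y^k$, with $k\ge1$, maps $[y+\frac12,\,y+1]$ into $(y+1-\delta,\,y+1]$ and has all difference quotients there in $[\eta(\delta),1]$.*

*Proof.* Take the least $k$ with $h^k(1/2)<\delta$. Only the lower bound on the quotients needs proof. Choose $w^*\in(1/2,1]$ with $h(w^*)=1/2$. The function $h^k$ is increasing and concave on $[0,1]$. Its difference quotients on $[0,1/2]$ are therefore at least
$$\frac{h^k(w^*)-h^k(1/2)}{w^*-1/2}=\frac{\eta(h^{k-1}(1/2))}{w^*-1/2}\ge\eta(\delta).\qquad∎$$

Each $Z_{y,\delta}$ preserves $K_0$, fixes $y+1$, and moves no point to the left.

**Proposition 4.4.** *Let $k\ge0$ and $L\ge1$. Let $y_0>\dots>y_L$ be points of $K_0$ with*
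$$y_0-y_L\le1/2,\qquad y_i-y_{i+1}\ge\delta_{k+i}\quad(0\le i<L).$$
*If $m\le\delta_k$ on $[y_0+1,\infty)$, then $m\le\delta_{k+L}$ on $[y_0+20,\infty)$.*

*Proof.* The map $Z_i=Z_{y_i,\delta_{k+i}}$ sends $[y_L+1,\,y_i+1]$ into itself, and Lemma 4.3 applies on this interval. Put
$$G_i=Z_0\circ\dots\circ Z_{i-1},\qquad z_i=G_i(y_i+1)\in K_0,$$
with $G_0$ the identity. Since $Z_i$ fixes $y_i+1$,
$$z_i-z_{i+1}=G_{i+1}(y_i+1)-G_{i+1}(y_{i+1}+1).$$
By Lemma 4.3, this difference is at most $\delta_{k+i}$ and at least
$$\delta_{k+i}\prod_{l=0}^{i}\eta(\delta_{k+l})=\delta_{k+i}\prod_{l=0}^{i}\delta_{k+l+1}^{1/2}\ \ge\ \delta_{k+i}\,\delta_{k+i+1}.$$
The last inequality follows from $\delta_j\ge\delta_{j+1}^{1/2}$. Thus
$$\delta_{k+i+2}\le z_i-z_{i+1}\le\delta_{k+i}. \tag{4.6}$$

Put $b_i=z_i+19$, so that $b_0=y_0+20$. For $x\in[b_{i+1},b_i)$, (4.6) gives $m(x-19)\le\delta_{k+i}$. Three applications of Lemma 4.1 yield
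$$m(x-1)<\delta_{k+i+3}\qquad(b_{i+1}\le x<b_i). \tag{4.7}$$
In the same way, the hypothesis gives $m(x-1)<\delta_{k+3}$ for $x\ge b_0$.

Let $\epsilon=\delta_{k+L}$. By (4.1) and (4.7), $m\le\epsilon$ on $[b_L,b_{L-1})$. Suppose this bound holds on $[b_{i+2},b_{i+1})$. That interval has length at least $\delta_{k+i+3}$, so Lemma 4.2 and (4.7) extend the bound to $[b_{i+1},b_i)$. We eventually reach $[b_1,b_0)$, which has length at least $\delta_{k+3}$. A last application of Lemma 4.2 extends the bound to $[b_0,\infty)$. ∎

### 4.3. Ordinals as circuits

Long descending sequences will come from ordinals. For $\xi<\varepsilon_0$, write
$$\xi=\omega^{\gamma_1}+\dots+\omega^{\gamma_r},\qquad\gamma_1\ge\dots\ge\gamma_r .$$
The *width* of $\xi$ is the maximum of $r$ and the widths of the $\gamma_i$. The width of $0$ is $0$.

**Lemma 4.5.** *For every $n\ge0$ there is a strictly increasing map $\iota_n:[0,\omega_n]\to K_0\cap[n,n+\sigma]$, with $\iota_n(0)=n$, that has the following property. If $\xi<\omega_n$ has width less than $2^s$, where $s\ge0$ is an integer, then*
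$$\Delta_n(\xi):=\iota_n(\xi+1)-\iota_n(\xi)\ge\delta_{n(s+1)}.$$

*Proof.* Start with $\iota_0(0)=0$ and $\iota_0(1)=\sigma$. Given $\iota_n$, put $W_\gamma=Z_{\iota_n(\gamma+1),\,\Delta_n(\gamma)}$ for $\gamma<\omega_n$. This is a strictly increasing map
$$W_\gamma:\ [\,n+1,\ \iota_n(\gamma+1)+1)\longrightarrow(\iota_n(\gamma)+1,\ \iota_n(\gamma+1)+1).$$
For $\xi=\omega^{\gamma_1}+\dots+\omega^{\gamma_r}<\omega_{n+1}$, define
$$\iota_{n+1}(\xi)=W_{\gamma_1}\circ\dots\circ W_{\gamma_r}(n+1).$$
Each image lies in the domain of the next map applied, since $\gamma_1\ge\dots\ge\gamma_r$. Also put $\iota_{n+1}(\omega_{n+1})=n+1+\sigma$, which exceeds all these values.

To compare the images of two ordinals, remove their common initial terms. Then either the smaller ordinal is $0$, with image $n+1$, or the leading exponents differ. In the second case the images lie in disjoint target intervals, ordered as the exponents are. So $\iota_{n+1}$ is strictly increasing.

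Passing from $\xi$ to $\xi+1$ inserts an innermost $W_0$, and $W_0(n+1)\ge n+1+\eta(\Delta_n(0))$. Lemma 4.3 gives
$$\Delta_{n+1}(\xi)\ge\eta(\Delta_n(0))\prod_{i=1}^r\eta(\Delta_n(\gamma_i)).$$
Put $j=n(s+1)$. There are at most $2^s$ factors, each at least $\delta_{j+1}$. Their product is at least $\delta_{j+1+s}=\delta_{(n+1)(s+1)}$. ∎

We use the standard fundamental sequences. On Cantor normal forms, with $\lambda$ a limit, they are
$$(\zeta+1)[j]=\zeta,\qquad(\zeta+\omega^{\gamma+1})[j]=\zeta+\omega^\gamma j,\qquad(\zeta+\omega^\lambda)[j]=\zeta+\omega^{\lambda[j]}.$$
The *$(n,k)$-descent* starts at $\xi_0=\omega_n$, continues by $\xi_{i+1}=\xi_i[k+i]$, and stops at $0$.

**Corollary 4.6.** *Let $n\ge1$, $k\ge2$ and $N\ge n+1$ be integers with*
$$k\ge2n(\log_2k+1). \tag{4.8}$$
*Suppose $m\le\delta_k$ on $[N,\infty)$. If the $(n,k)$-descent lasts at least $L\ge1$ steps, then $m\le\delta_{k+L}$ on $[N+20,\infty)$.*

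*Proof.* Passing from $\xi$ to $\xi[j]$ raises the width by at most $j$. So $\xi_{i+1}$ has width at most $1+(i+1)(k+i)<(k+i)^2$. Take $s=\lceil2\log_2(k+i)\rceil$. The function $x/(\log_2x+1)$ is increasing for $x\ge2$, so (4.8) gives $n(s+1)\le k+i$.

By Lemma 4.5, the points $y_i=\iota_n(\xi_i)+N-1-n$ satisfy
$$y_i-y_{i+1}\ge\Delta_n(\xi_{i+1})\ge\delta_{k+i}.$$
They lie in $K_0\cap[N-1,\,N-\frac12]$. Apply Proposition 4.4. ∎

### 4.4. A uniform bound

The Hardy functions are defined by
$$H_0(k)=k,\qquad H_{\xi+1}(k)=H_\xi(k+1),\qquad H_\lambda(k)=H_{\lambda[k]}(k).$$
Put $H(n)=H_{\omega_n}(n)$. Each $H_\xi$ is increasing, and $H$ eventually exceeds every computable function that PA proves total. See [BW], and also [ENX, §3.2].

**Theorem 4.7.** *Let $S$ be any entropy of finite slope, with any $\beta>0$ and any finite lexicon. For every $n\ge1$ and every real $x\ge a+n+200$, some syntactic object has level in $(x,\ x+2^{-H(n)})$.*

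*Proof.* We may assume $A=\{0\}$. Lemma 4.1 gives $m\le\delta_8$ on $[48,\infty)$. The $(1,k)$-descent lasts $k+1$ steps, and (4.8) holds for $n=1$ and $k\ge8$. Repeated use of Corollary 4.6 therefore gives
$$m\le\delta_{2^{j+3}}\quad\text{on }[48+20j,\infty)\qquad(j\ge0).$$

Given $n$, take $j=\lceil n/20\rceil+5$, $k=2^{j+3}$ and $N=n+180$. Then $48+20j\le N$. Condition (4.8) holds, because $n\le20(j-5)$ and $5(j-5)(j+4)\le2^j$ for $j\ge6$.

Let $L$ be the full length of the $(n,k)$-descent. The numbers $H_{\xi_i}(k+i)$ are nondecreasing in $i$. Hence
$$k+L\ge H_{\omega_n}(k)\ge H(n).$$
Corollary 4.6 gives $m(x)\le\delta_{k+L}<2^{-H(n)}$ for $x\ge n+200$. ∎

**Remark 4.8.** The estimate also has a form in the function space. Grafting $T$ onto every leaf of a tree of level $y\in\mathcal L_0$ produces the function $\varphi(T)-\theta y$. So for every $T$ and every $x\ge n+200$, the function $\varphi(T)-\theta x$ is within $\theta\,2^{-H(n)}$, in the supremum norm, of the encoding of a syntactic object.

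## 5. Merge and the successor of arithmetic

### 5.1. Existence of the next level

Take $S=\mathrm{Ry}_2$ and one lexical item of level $0$. Levels then do not depend on $\beta$. By Example 2.6 they are computable real numbers, uniformly in the tree. The following is therefore a sentence of first-order arithmetic.

> **(Succ)** For every syntactic object $T$ there is an object $T'$ of higher level, such that no object has level strictly between those of $T$ and $T'$.

**Theorem 5.1.** *For the second Rényi entropy and one lexical item, (Succ) is true but not provable in PA.*

*Proof.* It is true because $\mathcal L_0$ is well-ordered and unbounded.

We check that §§4.1–4.3 can be carried out in PA. Let $D$ be the set of reals named by finite expressions in the rationals, the field operations, $\eta$, and the inverse of $h|_{[0,1]}$. These reals are computable uniformly in their names. Order relations on $D$, membership in $K_0$, and inequalities between values of $m$ are all arithmetical conditions on names.

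Restrict the real variables in those subsections to $D$. The proofs remain valid, since every point they construct lies in $D$. Lemma 2.5 is elementary calculus for the explicit function of Example 2.6. Each iteration stops within an explicit bound in terms of $\eta$. Ordinals occur only as finite Cantor normal forms. Every induction is an ordinary induction on an arithmetical formula. Thus PA proves Lemma 4.1 and Corollary 4.6 for arguments in $D$.

Now reason in PA + (Succ). Given $n\ge1$, let $k=k(n)$ be the least integer $k\ge2$ satisfying (4.8), and put $N=6k$. Lemma 4.1 gives $m\le\delta_k$ on $[N,\infty)$. Choose a perfectly balanced tree whose level $x=j\sigma$ is at least $N+20$. By (Succ), $m(x)>0$, so some $L\ge1$ satisfies $2^{-L}<m(x)$. By Corollary 4.6, the $(n,k)$-descent stops in fewer than $L$ steps.

So PA + (Succ) proves the totality of the computable function sending $n$ to $k(n)$ plus the length of the $(n,k(n))$-descent. As in the proof of Theorem 4.7, this function is at least $H(n)$. PA cannot prove it total, and hence cannot prove (Succ). ∎

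### 5.2. Remark on size and performance

Let $\operatorname{St}(T)$ be the Horton–Strahler number. It is $0$ at a leaf. At any other vertex it is the larger of the two numbers below, increased by $1$ when they agree. For finite slope and $A=\{0\}$, the identities $s\boxplus s=s+\sigma$ and $s\boxplus(s-1)=s$ give, by induction,
$$\sigma\operatorname{St}(T)\le\operatorname{lev}(T)\le\operatorname{St}(T).$$
So the level measures nested balanced branching, up to a constant factor. A performance bound on this branching, in the spirit of [MB, §4.5], confines the levels to a segment of order type below $\varepsilon_0$, even when the number of leaves is unrestricted.

### 5.3. Further questions

Formula (3.2) proves $e(\omega^\xi)=e(\xi)+1$ when $\xi$ is a power of $\omega$. We have not determined for which entropies it holds for all $\xi$. We have also proved no lower bound on the gaps to match Theorem 4.7.

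## 6. Conclusions

We studied the order that the thermodynamic encoding induces on the values of syntactic objects over a finite lexicon.

- Only the order types $\omega$ and $\varepsilon_0$ occur, and the slope of the entropy decides between them (§2.2 and §3).
- At finite slope, the first $n$ units of level have order type exactly $\omega_n$, independently of the entropy, the temperature and the lexical values (§3).
- At finite slope, the gaps beyond $n+200$ units are smaller than $2^{-H(n)}$ (§4).
- For the second Rényi entropy and one lexical item, a next level always exists, and Peano arithmetic cannot prove this (§5).
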